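# One-Pass Low Rank Approximation from Randomly Ordered Entries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the entries of an $m\times n$ matrix $A$, where $m\le n$, are presented once each, in random order. We show that memory $\widetilde O(nk)$, roughly the size of the answer, suffices to compute a rank $k$ matrix whose 2-norm error is within a factor $O(\sqrt{\log n})$ of optimal, up to an arbitrarily small additive term. No incoherence, spectral gap or generative model is assumed. The best factor previously known in this much memory was about $\sqrt{n/k}$. Our factor is optimal: already for $k=1$, every algorithm with $n^{2-\Omega(1)}$ bits of memory loses $\Omega(\sqrt{\log n})$. Random order is also necessary, since in adversarial order nearly linear memory forces a factor $n^{1/4-o(1)}$. The algorithm treats consecutive segments of the stream as sparsified copies of a residual matrix, which it makes progressively flatter.

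## 1 Introduction

The optimal rank $k$ approximation $A_k$ of a matrix $A$ separates its $k$ strongest linear trends from the rest. When the rest consists of many weak trends, the Frobenius norm hardly distinguishes $A_k$ from the zero matrix, and the meaningful requirement on a substitute $B$ is

$$\|A-B\|_2\;\le\;\alpha\,\|A-A_k\|_2$$

for a small factor $\alpha$. Orthogonal iteration achieves constant $\alpha$ with $O(\log n)$ passes over $A$.

Achlioptas and McSherry [2] showed that a single pass over the entries can suffice. Keeping each entry with probability $p$, and rescaling, amounts to adding a random matrix of 2-norm $O(\sqrt{n/p}\,\max|A_{ij}|)$. This error is governed by the size of $A$ rather than that of $A-A_k$, and reducing it requires storing more entries. They also suggested feeding an iterative method with increasingly accurate sparsifications, and left the analysis of such schemes open. We show that a scheme in this spirit gives relative error in one pass and nearly minimal memory, provided that the entries come in random order.

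To see what to expect, cut the stream into $T\approx\log n$ segments. Each is a sparsification of $A$ with $p=1/T$. We can multiply a few vectors by it as it goes by, without storing it, and so perform $T$ steps of orthogonal iteration. The noise in each step is about $\sqrt T$ times the largest row or column norm. If these norms were $O(\|A-A_k\|_2)$, we could hope for $\alpha\approx\sqrt{\log n}$.

In general they are far larger. We therefore learn a predictor $X$ from the beginning of the stream and sparsify only $A-X$. The difficulty is that some rows cannot be predicted at all.

*Example:* Let $A=uv^T+\gamma e_iw^T$, where $u,v,w$ are sign vectors and $\gamma$ is tiny. Row $i$ looks like every other row. Yet a good rank 2 approximation must reproduce $w$, about which the other rows say nothing. Row $i$ must thus be stored from the start, before we know what $i$ is.

We will see that after a fraction $p$ of the stream, the unpredictable rows and columns can be narrowed down to about $k/p$ suspects. Storing the suspects during the next fraction $p$ of the stream costs about $nk$ entries, whatever the value of $p$.

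### 1.1 Statement of Results

The stream consists of all $mn$ triples $(i,j,A_{ij})$, zeros included. The memory of an algorithm is the number of bits it carries from one triple to the next. We scale $A$ so that $|A_{ij}|\le1$, and $\widetilde O$ hides powers of $\log(n/\delta)$.

**Theorem 1.** *There is a randomized polynomial-time algorithm with the following property. Let $A$ be any $m\times n$ matrix with $m\le n$ and $|A_{ij}|\le1$, let $k\ge 1$, and let $0<\delta\le1/2$. In one pass over the entries of $A$ in uniformly random order, using $\widetilde O(nk)$ bits of memory, the algorithm finds a matrix $B$ of rank at most $k$ such that, with probability at least $1-1/n$,*

$$\|A-B\|_2\;\le\;C\sqrt{\log n}\,\big(\|A-A_k\|_2+\delta\big),$$

*where $C$ is an absolute constant.*

Our second result says that no other algorithm does better, even with far more memory. Say that an algorithm *achieves factor $\alpha\ge1$* if, for every $n\times n$ matrix with entries in $\{0,\pm1\}$, it returns with probability at least $2/3$ a matrix $B$ of rank at most one with $\|A-B\|_2\le\alpha(\|A-A_1\|_2+1)$.

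**Theorem 2.** *A one-pass algorithm that achieves factor $\alpha$ in random order with $S$ bits of memory, $n\le S\le n^2$, has $\alpha=\Omega\big(\sqrt{\log(n^2/S)}\big)$.*

Thus for every memory size between $n\,\mathrm{polylog}(n)$ and $n^{2-\Omega(1)}$, the best factor is $\Theta(\sqrt{\log n})$. Our last result shows that the assumption on the order cannot be dropped.

**Theorem 3.** *A one-pass algorithm that achieves factor $\alpha$ in every order with $S$ bits of memory, $n\le S\le n^2$, has $\alpha=\Omega\big((n^2/S)^{1/4}\big)$.*

### 1.2 Related Work

Entrywise sampling [2], and its refinements [1, 7], give errors that scale with $A$ itself. One-pass linear sketches [10, 5] give relative error in the Frobenius norm. In memory $\widetilde O(nk)$, the 2-norm bounds known for sketches contain a term of about $\|A-A_k\|_F/\sqrt k$, so that $\alpha$ can be about $\sqrt{n/k}$. We know of no better previous bound for randomly ordered entries. Li and Woodruff [19] proved that a linear sketch estimating $\|A\|_2$ within a factor $\alpha$ needs dimension $\Omega(n^2/\alpha^4)$. Theorem 3 is a counterpart for arbitrary algorithms.

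Running the power method on consecutive segments of a stream is a known idea. It has been analyzed for independent samples [20, 15], with guarantees that depend on the variance of the samples; see [13] for recent gap-free results in that setting. When whole *rows* arrive, Price and Xun [21] approximate the top singular vector of any matrix with a polylogarithmic spectral ratio, and Kacham and Woodruff [16] improve this for randomly ordered rows. A whole row can be tested against the current subspace when it arrives, which is not possible for a single entry.

Section 4.1 is a variant of the partial matrix completion method of Kelner, Li, Liu, Sidford and Tian [17]. From them we take the alternation of truncated SVDs with the removal of heavy rows, and the observation that large unseen entries lie in few rows and columns. We need a version that tolerates noise bounded only in the 2-norm and whose rank grows slowly. The induction behind Theorem 2 is modeled on the matrix-vector lower bound of Simchowitz, El Alaoui and Recht [22]. Memory lower bounds for other spiked models appear in [12].

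### 1.3 Paper Outline

Section 2 collects facts about random and low rank matrices. Section 3 shows how to draw independent adaptive samples from the stream. Section 4 builds the predictor, and Section 5 uses it to prove Theorem 1. Theorems 2 and 3 are proved in Section 6. Section 7 discusses practical matters.

## 2 Random Matrices and Spikes

We write $\|\cdot\|$ for the 2-norm, $L=A_k$ and $E=A-A_k$. The letter $C$ denotes absolute constants. Let $\ell=\Theta(\log(n/\delta))$ be a power of two, with a sufficiently large implied constant. We assume $n\ge k\ell^{31}$, since otherwise we can store $A$. "With high probability" (w.h.p.) means with failure probability $n^{-c}$, for a constant $c$ as large as we need.

A *line* is a row or a column. For a set $I$ of lines, $I^+$ is the set of entries lying on some line of $I$, and $I^-$ is the submatrix formed by the remaining entries. For a set $\Omega$ of entries, $R[\Omega]$ agrees with $R$ on $\Omega$ and is zero elsewhere. Restriction to a submatrix increases neither rank nor 2-norm.

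**Fact 1** ([3], Corollary 3.12 and Remark 3.13). *Let $N$ have at most $2n$ lines and independent zero-mean entries bounded by $K$. If the variances on each line sum to at most $v^2$, then w.h.p. $\|N\|\le C(v+K\sqrt{\log n})$.*

**Fact 2** ([11], Lemma 1). *Let $Z$ have rank at most $r$ and let $\epsilon>0$. There is a diagonal matrix $W$ with entries in $[0,1]$, at most $r/\epsilon$ of them different from 1, such that all column leverage scores $\tau_j$ of $ZW$ are at most $\epsilon$.*

Recall that $\sum_j\tau_j\le r$, and that $y_j^2\le\tau_j\|y\|^2$ for every row $y$ of $ZW$.

A sample cannot certify that a line has small norm, since it may miss a few huge entries. It can certify the following weaker property.

**Definition.** At scale $(s,d)$, the *weight* of an entry $e$ of $R$ is $\min(dR_e^2/s^2,\,1)$, and $e$ is a *spike* if $|R_e|>s/\sqrt d$. The matrix $R$ is *$(s,d)$-light* if every line has total weight at most $d$.

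A line of weight at most $d$ has at most $d$ spikes, and its other entries have norm at most $s$. Lightness is preserved by zeroing entries and by increasing $s$. Our first lemma says that low rank confines the effect of spikes to a few lines.

**Lemma 1.** *Let $R=Z+E'$ be $(s,d)$-light, where $\operatorname{rank}Z\le r$ and $\|E'\|\le s$. There is a submatrix $H$ with at most $2rd$ rows and $2rd$ columns such that the set $J$ of spikes outside $H$ satisfies*

$$\|Z[J]\|_F^2\le16\,rd\,s^2 .$$

*Consequently, for $0<x\le s$, all but $36\,rd\,(s/x)^2$ lines of $R$ have norm at most $s+\|E'\|+x$.*

*Proof.* Apply Fact 2 with $\epsilon=1/(2d)$, and let the columns of $H$ be those with $W_{jj}\ne1$. Let $y$ be a row of $ZW$. Its at most $d$ spike positions carry at most half of $\|y\|^2$. Its other positions have norm at most $2s$, because $Z=R-E'$. Hence $\|y\|^2\le8s^2$.

A spike in a column $j$ that does not belong to $H$ therefore has $Z_{ij}^2\le8s^2\tau_j$. Each column has at most $d$ spikes, so these contribute at most $8rds^2$ in total. Choosing the rows of $H$ in the same way gives the first claim.

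A line that does not belong to $H$ is the sum of its non-spikes, a part of a line of $E'$, and a line of $Z[J]$. At most $32rd(s/x)^2$ lines of $Z[J]$ have norm above $x$. □

## 3 Adaptive Sampling from the Stream

We may suppose that the entries have independent arrival times, uniform in $[0,1]$. The algorithm only needs to know which of several consecutive time windows each entry falls in, and it generates this information by drawing the number of arrivals in each window.

Different windows contain disjoint sets of entries, so they are not independent samples. The next lemma removes the dependence.

**Lemma 2.** *Fix $p_1,\dots,p_q$ with sum at most $1/2$. Consider a procedure that draws samples $\Omega_1,\dots,\Omega_q$, where $\Omega_i$ contains each entry $e$ independently with a probability $\pi_{i,e}\le p_i$ computable from $e$, $A_e$ and the earlier samples. Write $\omega_{i,e}=\prod_{j\le i}(1-\pi_{j,e})$.*

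1. *The procedure can be simulated exactly, keeping only the sampled entries, so that $\Omega_i$ is available at time $t_i=p_1+\dots+p_i$.*
2. *Given $\Omega_1,\dots,\Omega_i$, the arrival times of the unsampled entries are independent. The density for $e$ is computable from $e$, $A_e$ and the samples. It is at most 2, and equals $1/\omega_{i,e}$ after time $t_i$.*

*Proof.* An entry arriving in $[t_{i-1},t_i]$ is admitted to $\Omega_i$ with probability $\pi_{i,e}\,\omega_{i-1,e}/p_i$. An entry admitted earlier is in memory, and joins $\Omega_i$ with probability $\pi_{i,e}$.

Fix a possible value of $\Omega_1,\dots,\Omega_{i}$. This fixes $\pi_{j,e}$ for all $j\le i+1$. The event that this value occurs is an intersection, over $e$, of events involving only the time and the coins of $e$. Hence the entries remain independent when we condition on it.

For an unsampled entry the relevant event is that it has not been admitted. This has probability $1-\sum_{j\le i}\pi_{j,e}\omega_{j-1,e}=\omega_{i,e}\ge1/2$, which gives part 2. The conditional probability of admission in the next window is then $\pi_{i+1,e}$, which gives part 1. □

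One use of such samples is to find the heavy lines of a residual $R$.

> **Test**$(R,s,d)$. Sample each entry with probability $\ell^3/d$ times its weight at scale $(s,d)$. Flag the lines containing more than $\ell^3-\ell^2/2$ sampled entries.

**Lemma 3.** *W.h.p. Test flags every line of weight above $d$, and no line of norm at most $(1-1/\ell)s$.*

*Proof.* The expected count exceeds $\ell^3$ in the first case and is at most $\ell^3-\ell^2$ in the second. By the Chernoff bound, each line is misclassified with probability $e^{-\Omega(\ell)}$. □

From now on we assume that all tests behave in this way.

## 4 Flattening the Matrix

The algorithm works with a guess $\sigma\in[\delta,2n]$, which we call *valid* if $\sigma\ge\|E\|$. Our aim is a predictor whose residual is light at a scale $s=O(\sigma)$, apart from $\widetilde O(k)$ known lines.

### 4.1 Fitting Most Lines

The following procedure applies to any submatrix $A'$ of $A$. In this subsection $L$ and $E$ are restricted to that submatrix.

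> **Fit**$(A',d)$
>
> 1. Let $X=0$, $D=\emptyset$ and $\rho=0$. Let $s$ be the least number of the form $2^j\sigma$ that is at least $\max(4\sigma,\sqrt n)$.
> 2. While $s\ge4\sigma$:
>    - (a) Let $\widetilde R$ be $(A'-X)[D^-]$ with its spikes at scale $(s,d)$ set to zero. Draw a uniform sample $\Omega$ of $A'$ at rate $p=\ell^3/d$, and let $\widehat R=\widetilde R[\Omega]/p$.
>    - (b) Increase $\rho$ by $2k+\lceil(\rho+k)/\ell\rceil$. Replace $X$ by the best rank $\rho$ approximation of $Y=X[D^-]+\widehat R$.
>    - (c) Halve $s$. Add to $D$ the lines flagged by Test$((A'-X)[D^-],s,d)$.
> 3. Return $X$ and $D$.

There are at most $\ell$ iterations, and each replaces $\rho$ by at most $(1+1/\ell)\rho+4k$. Hence $\rho\le7k\ell$ throughout.

**Lemma 4.** *If $\sigma$ is valid, then w.h.p. there is a set $K\supseteq D$ of at most $k\ell^8d$ lines such that every line of $(L-X)[D^-]$ outside $K$ has norm at most $\sigma/\ell$.*

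*Proof.* Consider one iteration, and restrict all matrices to the current $D^-$. Primes mark the new values of $X$ and $\rho$. The residual $R=A'-X$ is $(s,d)$-light, initially because $s\ge\sqrt n$ and later because of the preceding test.

Put $\eta=s\sqrt d$, $Z=L-X$ and $r=\rho+k$. Fact 1 gives $\|\widehat R-\widetilde R\|\le\eta$. Take $H$ and $J$ from Lemma 1. The spikes of $R$ form the matrix $R[J]+R[H]-\widetilde R[H]$, so

$$Y=\underbrace{L-Z[H]}_{V}+\underbrace{E-E[H]-E[J]+\widehat R-\widetilde R}_{N'}+\underbrace{\widetilde R[H]-Z[J]}_{N''}. \tag{1}$$

The matrix $V$ has rank at most $\rho+2k$. Every line of $E[J]$ has $\ell_1$ norm at most $\sigma\sqrt d$, so $\|E[J]\|\le\eta$ and $\|N'\|\le4\eta$. Since $H$ has at most $2rd$ rows, Lemma 1 gives $\|N''\|_F\le6\sqrt r\,\eta$.

Adding to $V$ the top $\lceil r/\ell\rceil$ singular components of $N''$ gives a matrix of rank at most $\rho'$, which yields (2). The matrix $V-X'=(Y-X'-N')-N''$ has rank at most $2\rho'$, and projecting onto its column space yields (3).

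$$\|Y-X'\|\;\le\;4\eta+6\sqrt\ell\,\eta, \tag{2}$$

$$\|V-X'\|_F\;\le\;\sqrt{2\rho'}\,\|Y-X'-N'\|+\|N''\|_F\;\le\;C\ell\sqrt{kd}\;s. \tag{3}$$

Outside $H$ we have $V=L$. So all but $Ck\ell^6d$ lines of $L-X'$ have norm at most $s/\ell^2$. On those lines $A'-X'$ has norm at most $\sigma+s/\ell^2\le(1-1/\ell)s/2$, and they are not flagged.

Let $K$ be the union of the exceptional lines over all iterations. The last iteration has $s=4\sigma$, which gives the stated bound. □

### 4.2 Narrowing Down the Suspects

We now apply Fit repeatedly to the lines on which it has failed. As these become fewer, we can afford to sample them at a higher rate. Put

$$h_a=4n/2^a,\qquad d_a=h_a/(k\ell^{11}),\qquad s_a=5(a+1)\sigma,$$

and let $Q$ be the largest index with $d_Q\ge\ell^{20}$. We may assume $Q\le\ell/20$, so that $s_a\le\ell\sigma$ for $a\le Q$. The procedure takes an ordering of the lines, whose purpose will become clear in Section 4.3.

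> **Sweep**(ordering)
>
> 1. Let $I_0$ be the set of all lines and let $X^{(0)}=0$.
> 2. For each *level* $a=0,\dots,Q-1$:
>    - (a) Split $I_a^+$ into two submatrices: the rows in $I_a$, and what remains of the columns in $I_a$. Run Fit$(\cdot,d_a)$ on both. Let $X^{(a+1)}$ equal the two outputs on $I_a^+$ and equal $X^{(a)}$ on $I_a^-$. Let $D$ be the union of the two returned sets.
>    - (b) Let $I_{a+1}$ consist of $D$, the lines flagged by Test$((A-X^{(a+1)})[D^-],s_{a+1},d_{a+1})$, and the first $\lfloor h_{a+1}/2\rfloor$ lines of the ordering. Abort if $|I_{a+1}|>h_{a+1}$.
> 3. Say that a line *fails* if it is flagged by Test$((A-X^{(Q)})[I_Q^-],3\sigma,d_Q)$.

Whether or not $\sigma$ is valid, a sweep that does not abort satisfies

$$(A-X^{(a)})[I_a^-]\text{ is }(s_a,d_a)\text{-light},\qquad \operatorname{rank}(L-X^{(a)})\le k\ell^2 . \tag{4}$$

The sampling rates used at level $a$ sum to at most $5\ell^4/d_a$. Under Lemma 2, level $a$ therefore ends within time $10\ell^4/d_a$ of the start of the sweep, and the whole sweep takes time at most $10\ell^4/d_Q$.

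**Lemma 5.** *If $\sigma$ is valid, then w.h.p. Sweep does not abort and samples $\widetilde O(nk)$ entries. Moreover, for every $x$, at most $16x/\ell^3$ of the first $x$ lines fail.*

*Proof.* Let $K_a$ be the union of the two sets given by Lemma 4 at level $a$, so that $|K_a|\le2h_a/\ell^3$. Consider the matrix tested in step 2(b). Within $I_a^+$, its lines outside $K_a$ have norm at most $2\sigma$. Within $I_a^-$, by (4) and Lemma 1 with $x=\sigma$, all but $36k\ell^4d_a$ lines have norm at most $s_a+2\sigma$. Since $s_a+4\sigma\le(1-1/\ell)s_{a+1}$, at most $3h_a/\ell^3$ lines are flagged or belong to $D$. So there is no abort.

At level $a$, Fit samples from at most $h_an$ entries at rate $\ell^3/d_a$, which gives $\widetilde O(nk)$ entries. In step 2(b) the total weight is at most $2nd_{a+1}+h_an$. In step 3 it is at most $n\ell^2d_Q$, by (4). These tests therefore also sample $\widetilde O(nk)$ entries.

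Now take a line of $I_a$ that lies outside $K_a\cup\dots\cup K_{Q-1}$. Each of its entries in $I_Q^-$ received its final prediction from Fit at some level $a'\ge a$, and lies outside the lines returned at that level. So on this line $(A-X^{(Q)})[I_Q^-]$ has norm at most $\sigma+2Q\sigma/\ell\le2\sigma$, and the line does not fail. Hence at most $4h_a/\ell^3$ lines of $I_a$ fail, and no line of $I_Q$ does.

Given $x\le 2n$, choose the largest $a\le Q$ with $h_a\ge2x$. The first $x$ lines belong to $I_a$, and either $a=Q$ or $h_a<4x$. □

### 4.3 Averaging

After one sweep, a line may have collected error from every level. To remove this loss we repeat the sweep, giving priority to lines that have failed before, as in Clarkson's iterative reweighting [9].

> **Flatten.** Run $\ell^2$ sweeps, each time ordering the lines by decreasing number of previous failures. Abort if a sweep aborts, if the bound of Lemma 5 on the sample size is exceeded, or if some line fails more than $\ell$ times. Return the average $X$ of the predictors $X^{(Q)}$ and the union $I$ of the sets $I_Q$.

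Flatten ends at a time $t_*\le10\ell^6/d_Q<1/2$. Put $d_*=25\ell^2d_Q\le50\ell^{22}$.

**Lemma 6.** *If $\sigma$ is valid, then w.h.p. Flatten does not abort. For any $\sigma$, if it does not abort, then $|I|=\widetilde O(k)$, $\operatorname{rank}(L-X)\le k\ell^4$, and $(A-X)[I^-]$ is $(5\sigma,d_*)$-light.*

*Proof.* Give a line that has failed $f$ times the mass $2^f$. The masses are non-increasing along the ordering. By Lemma 5 and summation by parts, the lines that fail in a sweep carry at most a fraction $16/\ell^3$ of the total mass. The final total is thus at most $2n(1+16/\ell^3)^{\ell^2}\le4n$, and no line fails more than $\log_2(4n)\le\ell$ times.

For the second claim only lightness needs proof. Fix a line. In each sweep its residual is a vector with at most $d_Q$ non-zero entries, plus a vector of norm at most $\ell\sigma$ if the line fails and $3\sigma$ otherwise. The average residual is therefore a vector with at most $\ell^2d_Q$ non-zero entries, plus a vector of norm at most $4\sigma$. Its weight at scale $(5\sigma,d_*)$ is at most $d_*/25+16d_*/25$. □

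## 5 Proof of Theorem 1

Fix a guess $\sigma$, not necessarily valid, and let $\bar\sigma=\max(\sigma,\|E\|)$. Condition on the samples drawn by Flatten, and suppose that it did not abort.

Let $R=(A-X)[I^-]$ and $b=k\ell^{30}$. Call an entry of $I^-$ *fine* if $|R_e|\le\sigma/\sqrt b$, and *coarse* otherwise. Let $F$ be the restriction of $R$ to the fine entries. By Lemma 6, every line of $F$ has norm at most $5\sigma$, and every line has at most $25b$ coarse entries. We approximate $A-F$ and $F$ separately.

### 5.1 The Stored Entries

Here $I_a$ and $X^{(a)}$ refer to the first sweep, and "level $Q$" means the time from the end of its level $Q-1$ until $t_*$. Besides the sampled entries, the algorithm stores:

- the entries of $I_a^+$ that arrive during level $a$, for $0\le a\le Q$;
- the entries of $I^+$, and the coarse entries, that arrive after $t_*$.

Level $a$ lasts at most $10\ell^6/d_a$ and $|I_a^+|\le h_an$, so w.h.p. there are $\widetilde O(nk)$ stored entries.

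The algorithm also keeps an independent CountSketch [8] of $A$, with parameter $\kappa=n\ell^{19}$. This is a linear sketch with $O(\kappa\log n)$ counters. For any fixed matrix $V$, w.h.p. the sketch of $V$ yields estimates of all its entries to within $\|V-V'\|_F/\sqrt\kappa$, where $V'$ is any matrix with at most $\kappa$ non-zero entries.

**Lemma 7.** *From these data one can compute a matrix that w.h.p. is within $C\sigma$ of $A-F$ in the 2-norm.*

*Proof.* We first assign to each entry a prediction $P_e$ that depends only on its position.

- For $e\in I^-$, let $P_e=X_e$. Spikes of $A-P$ are defined here at scale $(5\sigma,d_*)$.
- For $e\in I^+$, let the *class* of $e$ be the largest $a\le Q$ with $e\in I_a^-$, and let $P_e=X^{(a)}_e$. Spikes are defined here at scale $(s_a,d_a)$.

An entry of $I^+$ with no class is always stored. We use its exact value and ignore it below.

By Lemma 2, the entries that are not fine are missed (not stored) independently, with probabilities $\mu_e$ that we can compute once we know $A_e$. An entry of class $a$ is missed only if it arrives by the end of level $a$, so $\mu_e\le20\ell^6/d_a$. Likewise $\mu_e\le20\ell^6/d_Q$ for a coarse entry. Define

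$$\widehat A_e=\begin{cases}P_e&\text{if $e$ is fine or missed,}\\ A_e&\text{if $e$ is a stored spike,}\\ P_e+(A_e-P_e)/(1-\mu_e)&\text{otherwise.}\end{cases}$$

Then $A-\widehat A=F+\Delta+\Delta'$ with disjoint supports, where $\Delta'$ consists of the missed spikes and $\Delta$ has independent zero-mean entries.

By (4) and Lemma 6, the entries of $\Delta$ are at most $\ell\sigma/\sqrt{d_Q}\le\sigma\ell^{-9}$ in magnitude. The variances on a line sum to at most $C\ell^{-14}\cdot\ell^3\sigma^2$. Fact 1 gives $\|\Delta\|\le C\sigma$. The expected number of missed spikes on a line is at most $20\ell^6(Q+1+25\ell^2)$, so w.h.p. every line of $\Delta'$ has at most $\ell^9$ non-zero entries.

By linearity we can form the sketch of $A-\widehat A$. Since $\|F+\Delta\|_F\le C\sigma\sqrt n$, it estimates every entry to within $\sigma\ell^{-9}$. Add to $\widehat A$ those estimates that exceed $2\sigma\ell^{-9}$ in magnitude. They all lie in the support of $\Delta'$, and what remains of $\Delta'$ has entries at most $3\sigma\ell^{-9}$. This remainder has 2-norm at most $3\sigma$. □

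### 5.2 Orthogonal Iteration

The second half of the stream is used to approximate $F$. Let $T=\lceil\log_2n\rceil$ and $g=4(T+2)$. We give each entry, independently, the label $0$ with probability $1/4$, each of the labels $1,\dots,T+2$ with probability $1/g$, and otherwise no label.

To do so, divide $[1/2,1]$ into windows of these lengths. An arriving entry takes the label of its window with probability $\omega_{q,e}$, where $q$ is the number of samples drawn by Flatten. Entries that were sampled by Flatten are labeled by coin tosses. By Lemma 2 the labels have the stated distribution. Let $\Lambda_t$ be the set of entries with label $t$, and put

$$G=4(R-F)[\Lambda_0],\qquad M=G+F,\qquad M_t=G+gF[\Lambda_t]=M+N_t .$$

The matrix $G$ is stored. We can therefore multiply a block of vectors by $M_t$ and $M_t^T$ while $\Lambda_t$ goes by.

We have no spectral gap, so the errors of successive steps could accumulate. They do not, because the entries of $F$ are so small that the noise has almost no component between any two fixed subspaces of low dimension.

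**Lemma 8.** *With $\widetilde O(nk)$ memory one can compute a matrix that w.h.p. is within $C\bar\sigma\sqrt{\log n}$ of $F$ in the 2-norm.*

*Proof.* Since $G$ is known, it suffices to approximate $M$. Let $\eta=C\bar\sigma\sqrt{\log n}$ and $r=k\ell^{27}$.

By Lemmas 1 and 6, all but $Ck\ell^4d_*$ lines of $R$ have norm at most $7\bar\sigma$. Away from the exceptional lines, Fact 1 bounds the 2-norm of the zero-mean matrix $M-R$ by $\eta/2$. As $R=(L-X+E)[I^-]$, it follows that $M$ is within $\eta$ of a matrix of rank at most $r$. Fact 1 also gives $\|N_t\|\le\eta$ for all $t$.

Condition on $G$, which is independent of the labels of the fine entries. Replace each matrix $V$ by the symmetric matrix $\left[\begin{smallmatrix}0&V\\V^T&0\end{smallmatrix}\right]$. Let $\Pi$ project onto the eigenvectors of $M$ with eigenvalues of magnitude above $\eta$, so that $\operatorname{rank}\Pi\le2r$. Let $\lambda=16\eta$, and let $\Pi_+$ project onto those with eigenvalues of magnitude at least $\lambda$. The matrices $U_t=(\mathrm{Id}-\Pi)M_t$ have norm at most $2\eta$.

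*Step 1: short products.* We claim that w.h.p., for $0\le j<t\le T$,

$$\|\Pi N_tU_{t-1}\cdots U_{t-j}\Pi\|\;\le\;(j+1)(2\eta)^j\,\eta/T. \tag{5}$$

Condition on the fine entries with labels $t-j,\dots,t-1$. Every other fine entry then has label $t$ independently with probability $1/(g-j)$. The conditional mean of $N_t$ is $-(N_{t-1}+\dots+N_{t-j})/(g-j)$, which has norm at most $j\eta/T$.

The centered part of $N_t$ has independent entries, up to symmetry, bounded by $g\sigma/\sqrt b$. By Hoeffding's inequality and a net argument, its bilinear form on two fixed subspaces of dimension at most $2r$ has norm at most $Cg\sigma\sqrt{r/b}\le\eta/T$. Applying this to the ranges of $\Pi$ and of $U_{t-1}\cdots U_{t-j}\Pi$ gives (5).

*Step 2: trajectories.* Take $z_0$ in the range of $\Pi_+$. Let $z_t=M_tz_{t-1}/\lambda$ and $\zeta=\max_{0\le t\le T}\|z_t\|$. Iterating the identity $z_t=\Pi z_t+U_tz_{t-1}/\lambda$ gives

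$$z_{t-1}=\sum_{j=0}^{t-1}\lambda^{-j}\,U_{t-1}\cdots U_{t-j}\,\Pi z_{t-1-j}.$$

Combining this with (5), we get

$$\|\Pi z_t-M\Pi z_{t-1}/\lambda\|=\|\Pi N_tz_{t-1}\|/\lambda\;\le\;\frac{\zeta}{16T}\sum_{j\ge0}(j+1)8^{-j}\;\le\;\frac{\zeta}{12T}. \tag{6}$$

The map $M/\lambda$ does not shrink vectors in the range of $\Pi_+$, so summing (6) backwards from time $T$ gives $\|\Pi_+z_t\|\le\|\Pi_+z_T\|+\zeta/12$. It does not stretch vectors in the range of $\Pi-\Pi_+$, so summing forwards gives $\|(\Pi-\Pi_+)z_t\|\le\zeta/12$. Finally, $\|(\mathrm{Id}-\Pi)z_t\|\le\zeta/8$. Adding the three bounds yields

$$\zeta\le2\|\Pi_+z_T\|. \tag{7}$$

In particular, $z_0\mapsto\Pi_+z_T$ is a bijection of the range of $\Pi_+$.

*Step 3: the algorithm.* Let $\Phi=M_T\cdots M_1$, and let $\Gamma$ be an independent random sign matrix with $k\ell^{29}$ columns. The algorithm computes $\Phi\Gamma$, then $M_{T+1}\Phi\Gamma$, then $M_{T+2}M_{T+1}\Phi\Gamma$. From the last two it obtains $M_{T+2}P$, where $P$ projects onto the range of $M_{T+1}\Phi\Gamma$.

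Write $\Phi=\Phi'+U_T\cdots U_1$. Then $\operatorname{rank}\Phi'\le2rT$. Let $V$ be an orthonormal basis of the row space of $\Phi'$. W.h.p. the least singular value of $V^T\Gamma$ is at least 1 [23, Theorem 5.39]. Since $\Phi'=\Phi'\Gamma(V^T\Gamma)^+V^T$, the usual range finder argument [14] gives

$$\|\Phi-\Phi\Gamma(V^T\Gamma)^+V^T\|\le(1+\|\Gamma\|)(2\eta)^T\le\lambda^T/4 .$$

Given $w$ in the range of $\Pi_+$, choose $z_0$ with $\Pi_+z_T=w$, and let $z'$ be the projection of $z_T$ onto the range of $\Phi\Gamma$. By (7), $\|z'\|\le2\|w\|$ and $\|z'-z_T\|\le\|z_0\|/4\le\|w\|/2$. Hence the linear map $w\mapsto\Pi_+z'$ has an inverse of norm at most 2. So every $w$ in the range of $\Pi_+$ equals $\Pi_+z$ for some $z$ in the range of $\Phi\Gamma$ with $\|z\|\le4\|w\|$. For this $z$,

$$Mw=M_{T+1}z-N_{T+1}z-M(\mathrm{Id}-\Pi_+)z .$$

The first term on the right lies in the range of $P$. Therefore $\|(\mathrm{Id}-P)M\|\le4(\eta+\lambda)+\lambda=84\eta$. As $M$ is symmetric, $\|M-M_{T+2}P\|\le85\eta$. The upper right block of $M_{T+2}P$ is the required approximation. □

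### 5.3 Combining the Two Parts

Run one copy of the algorithm for each $\sigma=2^j\delta\le2n$, $j\ge0$, and use the smallest guess for which Flatten does not abort. By Lemma 6, w.h.p. it satisfies $\bar\sigma\le2(\|E\|+\delta)$. Adding the matrices of Lemmas 7 and 8 gives $\widetilde A$ with $\|A-\widetilde A\|\le C\bar\sigma\sqrt{\log n}$. We return $B=\widetilde A_k$. By [2, Lemma 2],

$$\|A-B\|\le\|A-A_k\|+2\|A-\widetilde A\|,$$

which is the required bound.

It remains to count bits. Round the input to $O(\ell)$ bits, which changes $A$ by at most $\delta$ in the 2-norm. Each truncated SVD is needed only up to twice the optimal 2-norm error plus $\delta$, since this affects only the constants in (2), (3) and the last display. Its factors may therefore be rounded to $O(\ell)$ bits. Everything else carried along the stream, including the products in Step 3, is computed exactly with numbers of $\ell^{O(1)}$ bits. □

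## 6 Lower Bounds

Throughout this section $n$ is sufficiently large.

### 6.1 Random Order

The hard matrix is a rank one matrix quantized to one bit per entry, as in [2]. Let $T=\lfloor\frac14\log_2(n^2/S)\rfloor$. We may assume that $T$ exceeds any given constant, since otherwise Theorem 2 follows from $\alpha\ge1$. Let $\theta=\beta\sqrt{T/n}$ for a small constant $\beta>0$. Draw $x=(u,v)$ uniformly from $\{\pm1\}^{2n}$, and let the $A_{ij}$ be independent signs with means $\theta u_iv_j$.

Cut $[0,1]$ into $T$ equal windows. By averaging, we can fix the arrival times and the algorithm's coins so that each window contains at most $2n/T$ entries of each line, and the success probability is at least $1/2$.

Consider one window, with entry set $\Omega$, and let $Y=A[\Omega]$. Write $\mathbf E_0$ for expectation over uniform signs on $\Omega$. Given $x$, the density of $Y$ with respect to uniform signs is

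$$f_x(Y)=\prod_{(i,j)\in\Omega}(1+\theta Y_{ij}u_iv_j)=(1-\theta^2)^{|\Omega|/2}\,e^{\theta'u^TYv},\qquad \theta'=\operatorname{artanh}\theta\le2\theta .$$

Call $Y$ *typical* if $\|Y\|\le1/(16\theta)$, and let $\chi(Y)$ be the indicator of this event. By Fact 1, w.h.p. $\|Y\|\le C\sqrt{n/T}+2\theta n/T$, so $Y$ is typical when $\beta$ is small.

**Lemma 9.** *Let $Y,Y'$ be independent uniform sign matrices on $\Omega$, and let $Z=\mathbf E_x[f_x(Y)f_x(Y')]$. For every $j\ge1$,*

$$\mathbf E_0\big[\chi(Y)\chi(Y')Z^j\big]\le e^{CTj^2}.$$

*Proof.* Through the exponential formula for $f_x$, the quantity $\log Z$ extends to a convex function of two real matrices supported on $\Omega$. Its gradient in either argument is $\theta'\langle uv^T\rangle[\Omega]$. Here $\langle\cdot\rangle$ denotes the average under the measure proportional to $e^{x^TJx/2}$, where $J$ has off-diagonal blocks $\theta'(Y+Y')$ and its transpose. Adding $\mathrm{Id}/2$ to $J$ does not change this measure. For typical $Y,Y'$, it places the eigenvalues of $J$ in $[1/4,3/4]$.

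We bound the covariance of $x$ by the decomposition of Bauerschmidt and Bodineau [4]. Let $\phi$ be Gaussian with mean $Jx$ and covariance $J$. Given $\phi$, the $x_i$ are independent with means $\tanh\phi_i$. The density of $\phi$ is proportional to $e^{-\phi^TJ^{-1}\phi/2}\prod_i\cosh\phi_i$, and its negative logarithm has Hessian at least $\mathrm{Id}/3$. By the Brascamp–Lieb inequality [6], every 1-Lipschitz function of $\phi$ has variance at most 3. Hence $\operatorname{Var}(y^Tx)\le1+3$ for every unit vector $y$. Since $\langle x\rangle=0$, we get $\|\langle uv^T\rangle\|_F\le4\sqrt n$. So at typical pairs the gradient of $\log Z$ has norm at most $\sqrt T$.

Let $\psi$ be the supremum of the tangent planes of $\log Z$ at typical pairs. It is convex and $\sqrt T$-Lipschitz, it is at most $\log Z$, and it equals $\log Z$ at typical pairs. As $\mathbf E_0Z=1$, we have $\mathbf E_0\psi\le0$. Talagrand's inequality for convex Lipschitz functions of independent signs [18] now gives $\mathbf E_0e^{j\psi}\le e^{j\mathbf E_0\psi+CTj^2}\le e^{CTj^2}$. □

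The next lemma says that $S$ bits computed from one window cannot place $x$ in a very small set.

**Lemma 10.** *Let $\mathcal B$ be a family of at most $2^S$ subsets of $\{\pm1\}^{2n}$, each of measure at most $e^{-\tau}$, and let $Y\mapsto\mathcal B(Y)\in\mathcal B$ be any map. For uniform $x$ and $Y$ drawn with density $f_x$,*

$$\Pr[\,x\in\mathcal B(Y)\text{ and }Y\text{ is typical}\,]\le\exp\big(-\tau/2+C\sqrt{ST}\big).$$

*Proof.* For $W\in\mathcal B$, put $\varphi_W(Y)=\chi(Y)\,\mathbf E_x[1_W(x)f_x(Y)]$. For independent uniform $x^1,\dots,x^j$, put $\Psi=\mathbf E_0[\chi(Y)\prod_if_{x^i}(Y)]$. Then $\mathbf E\Psi^2$ is exactly the quantity bounded in Lemma 9. By the Cauchy–Schwarz inequality,

$$\mathbf E_0\varphi_W^{\,j}=\mathbf E\Big[\Psi\prod_i1_W(x^i)\Big]\le e^{-j\tau/2+CTj^2}.$$

The probability in question is at most

$$\mathbf E_0\max_W\varphi_W\le\Big(\sum_W\mathbf E_0\varphi_W^{\,j}\Big)^{1/j}\le e^{S/j-\tau/2+CTj}.$$

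Take $j=\lceil\sqrt{S/T}\rceil$. □

*Proof of Theorem 2.* Let $\xi_t$ be the list of memory states at the ends of the first $t$ windows, and let $\rho_t=\Pr[\xi_t\mid x]/\Pr[\xi_t]$. With $C$ as in Lemma 10, set $\tau_0=0$ and

$$\tau_t=2\big(\tau_{t-1}+C\sqrt{ST}+\log(10T)\big).$$

For each value of $\xi_t$, the set of $x$ with $\rho_t>e^{\tau_t}$ has measure at most $e^{-\tau_t}$, by Markov's inequality. Given $\xi_{t-1}$, there are at most $2^S$ such sets, and the contents of window $t$ select one of them.

The windows are independent given $x$. So on the event $\rho_{t-1}\le e^{\tau_{t-1}}$, we may treat $\xi_{t-1}$ as independent of $x$ and of window $t$, at the cost of a factor $e^{\tau_{t-1}}$. Lemma 10 then gives

$$\Pr\big[\rho_{t-1}\le e^{\tau_{t-1}},\ \rho_t>e^{\tau_t},\ \text{window $t$ is typical}\big]\le\frac1{10T}.$$

Thus $\rho_T\le e^{\tau_T}$ with probability at least $9/10-o(1)$. By the choice of $T$,

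$$\tau_T\le C2^T\sqrt{ST}\le Cn\sqrt T\,2^{-T}\le n/4 .$$

Suppose that $\alpha\le c\sqrt T$ for a sufficiently small constant $c$. W.h.p. $\|A-\theta uv^T\|\le C\sqrt n$. A successful output then has $\|\theta uv^T-B\|\le C\alpha\sqrt n\le\theta n/2$, so the unit vector $y$ spanning its columns satisfies $(y^Tu)^2\ge3n/4$.

But $y$ is determined by $\xi_T$, and for fixed $y$ this inequality holds on a set of measure at most $2e^{-3n/8}$. The success probability is therefore at most $1/10+o(1)+2e^{n/4-3n/8}<1/2$, a contradiction. □

### 6.2 Adversarial Order

An adversary can fill the first half of the stream with many strong trends, and cancel all but one of them, imperfectly, in the second half.

*Proof of Theorem 3.* Let $g=\lceil C_1\alpha^2\rceil$ for a large constant $C_1$. We may assume $g\le n/\log n$, since otherwise the claim follows from $S\ge n$. Form $r=\lfloor n/g\rfloor$ groups of $g$ rows, and let any remaining rows be zero.

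Draw $x\in\{\pm1\}^{r\times n}$ uniformly. Obtain $\tilde x$ from $x$ by erasing (setting to zero) each entry independently with probability $1/g$. Let $\Omega$ contain each position of $A$ independently with probability $1/2$, and choose a group $a_*$ uniformly. For a row $i$ in group $a$, set

$$A_{ij}=\begin{cases}x_{aj}&(i,j)\in\Omega,\\-\tilde x_{aj}&(i,j)\notin\Omega,\ a\ne a_*,\\0&(i,j)\notin\Omega,\ a=a_*.\end{cases}$$

The entries of $\Omega$ are presented first. Let $\xi$ be the memory state after them, and treat the algorithm's coins as public.

Let $V$ be the rank one matrix whose rows in group $a_*$ equal $x_{a_*}/2$ and whose other rows are zero. By Fact 1, w.h.p. $A$ is within $C\sqrt n$ of its mean over $\Omega$. That mean is within $\sqrt g\,\|x-\tilde x\|\le C\sqrt n$ of $V$, again by Fact 1. A successful output thus has $\|B-V\|\le C\alpha\sqrt n$, and the average of its rows in group $a_*$ is within $C\alpha\sqrt{n/g}$ of $x_{a_*}/2$. For large $C_1$, this average has the correct sign in 99% of the coordinates.

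Hence $x_{aj}$ can be guessed from $\xi$, $\Omega$ and the rows of $\tilde x$ other than row $a$, with success probabilities $p_{aj}$ whose average is at least $0.65$. The success of this guess is independent of whether $x_{aj}$ was erased.

The bits of $x$ are independent given $\tilde x$, which gives the second inequality below. Fano's inequality gives the third, with $H_2$ the binary entropy, and convexity gives the final estimate.

$$S\;\ge\;\mathrm I(x;\xi\mid\tilde x,\Omega)\;\ge\;\sum_{a,j}\mathrm I(x_{aj};\xi\mid\tilde x,\Omega)\;\ge\;\frac1g\sum_{a,j}\big(1-H_2(p_{aj})\big)\;\ge\;\frac{c\,rn}{g}.$$

Here $c>0$ is an absolute constant, so $S$ is at least a constant times $n^2/\alpha^4$. □

## 7 Practical Considerations

Every truncated SVD in the algorithm is applied to a matrix with a description of size $\widetilde O(nk)$, and is needed only up to a constant factor. It can therefore be computed by orthogonal iteration [14] without forming a dense matrix. The power of $\log(n/\delta)$ in the memory bound is large, and we have made no attempt to reduce it.

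The stream must contain the zero entries of $A$, because the residual $A-X$ need not vanish where $A$ does. Theorem 1 makes no claim about streams that list only the non-zero entries.
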